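# Nearly Isolated Agents in Decentralized Robust Kernel-Based Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Shi and Zhou state that decentralized robust kernel gradient descent gives every agent the minimax rate. In their conditions, the doubly stochastic communication matrix enters only through its size $m$ and its second largest eigenvalue modulus $\gamma$. We determine what these two numbers can guarantee. We construct a doubly stochastic matrix with spectrum $1,0,\dots,0$ in which one agent keeps weight $m^{-1/(m-1)}\approx 1-(\log m)/m$ on its own estimate, and we show that no larger weight is possible. This example yields a lower bound on that agent's error for every kernel with the assumed eigenvalue decay. An upper bound for all doubly stochastic matrices matches it up to logarithms. As a consequence, the network term $\sqrt{m/n}$ in the $L^2$ bound of Yu, Shi and Zhou, where $n$ is the local sample size, is unimprovable in the capacity-independent case. We find its optimal replacement for every other capacity exponent. Their RKHS-norm theorem is false for nonsymmetric weights: under its hypotheses, an agent's error can tend to infinity. We give the sharp corrected statement.

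## 1 Introduction

Decentralized learning replaces a central server by repeated averaging among neighbors [1]. Since nobody collects the results at the end, a guarantee has to hold for each agent separately. Such guarantees are usually expressed through the spectral gap of the averaging weights. This paper asks how much the gap can guarantee in robust kernel regression.

Let $\rho$ be a Borel probability measure on $\mathcal X\times\mathbb R$, with $\mathcal X$ a compact metric space, and let $f_\rho(x)=\int y\,d\rho(y|x)$. Let $\mathcal H_K$ be the reproducing kernel Hilbert space (RKHS) of a Mercer kernel $K$, and put $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$. A residual $\xi$ has loss $W(\xi^2/\sigma^2)$, where $\sigma>0$ and, for some $p>0$, the windowing function satisfies
$$W'_+(0)>0,\qquad 0<W'(x)\le C_W,\qquad |W'(x)-W'_+(0)|\le c_px^p\quad(x>0).\tag{1.1}$$
The least squares, Cauchy and Welsch losses are examples.

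A sample $D$ of $N=mn$ independent draws from $\rho$ is split into sets $D_v$ of size $n$, one for each agent $v\in\{0,\dots,m-1\}$, where $m\ge2$. Given a doubly stochastic matrix $M$, the algorithm of Yu, Shi and Zhou [2] starts from $f_{0,v}=0$ and iterates
$$\phi_{k,v}=f_{k,v}-\frac\alpha n\sum_{(x,y)\in D_v}W'\!\left(\frac{(f_{k,v}(x)-y)^2}{\sigma^2}\right)(f_{k,v}(x)-y)K_x,\qquad f_{k+1,u}=\sum_v[M]_{uv}\phi_{k,v}.\tag{1.2}$$

Robust kernel gradient descent was analyzed on one machine in [3], and a recent treatment of its divide-and-conquer version is [4]. For least squares and symmetric weights, Richards and Rebeschini [5] proved optimal rates for (1.2). Richards, Rebeschini and Rosasco [6] refined that analysis for random features. The leading network term in their squared error is $(1-\gamma)^{-s}/n$, where $s$ is the capacity exponent. The corresponding term in [2] is $m(1-\gamma)^{-2}/n$, so the factor $m$ looks like an artifact of the proof. For decentralized stochastic gradient descent with symmetric weights, sharper bounds use the whole spectrum [7, 8].

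The theorems of [2] do not assume symmetry. They rely on the inequality
$$\sum_v\left|[M^k]_{uv}-\frac1m\right|\le2\sqrt m\,\gamma^k$$
of [2, Lemma 1], which holds for symmetric matrices but is known to fail in general. Jerison [9, Example 2.4] gave a doubly stochastic matrix with spectrum $1,0,\dots,0$ and mixing time of order $m$. His chain drifts through the states, and none of its diagonal entries exceeds $1/2$. Mehta and Schulman [10] constructed a matrix with the same spectrum in which a single vertex is left with probability of order $m^{-1/2}$.

We reduce this probability to its exact minimum, which is asymptotic to $(\log m)/m$. An agent placed at such a vertex overfits its own data. We show that, up to logarithms, no network with the same $m$ and $\gamma$ is worse. This identifies how far the conditions in [2] can be relaxed in $L^2$, and how far they must be tightened in $\mathcal H_K$.

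**Notation.** We write $a\lesssim a'$ if $a\le Ca'$, and $a\cong a'$ if also $a'\lesssim a$. We write $a\lesssim_{\log}a'$ if $a\le C(\log N)^Ca'$. Constants may depend on $\rho,K,W,\alpha$ and fixed exponents, but not on $m,n,M,\gamma,\sigma$. An event holds *with overwhelming probability* (w.o.p.) if, for each fixed $A$, its probability is at least $1-N^{-A}$ for all large $N$. Our tail bounds are uniform, so we take union bounds over polynomially many events without comment. Finally, $J$ is the $m\times m$ matrix with all entries $1/m$, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

## 2 Main results and discussions

### Network topology and decentralization

For a doubly stochastic $M$, let $\gamma_M$ be the spectral radius of $M-J$. This is the second largest eigenvalue modulus of $M$. Our first result measures how isolated an agent can be when $\gamma_M$ is given.

**Theorem 1.** *Let $m\ge2$ and $0\le\gamma<1$.*

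*(i) Among doubly stochastic $m\times m$ matrices with $\gamma_M=0$, the largest possible diagonal entry is exactly $m^{-1/(m-1)}$.*

*(ii) There is a doubly stochastic matrix $M^\star$ with positive entries and spectrum $1,\gamma,\dots,\gamma$ such that*
$$[M^\star]_{00}\ge\frac14,\qquad 1-[M^\star]_{00}\le4(1-\gamma)\frac{\log m}{m}.$$

*(iii) Every doubly stochastic $M$ with $\gamma_M\le\gamma$ satisfies $1-[M]_{uu}\ge(1-\gamma)\frac{\log m}{64m}$ for all $u$.*

Since all entries of $M^\star$ are positive, its links are bidirectional and every agent is its own neighbor. For $0<\gamma<1$ it therefore satisfies every network assumption of [2].

### Analysis framework and main results

Let $L=\mathbb E[K_x\otimes K_x]$ be the integral operator on $\mathcal H_K$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Throughout we assume (1.1) and the moment, capacity and regularity conditions of [2]:
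$$\int|y|^jd\rho(y|x)\le B_\rho\,j!\,M_\rho^j\qquad(j\in\mathbb N_+,\ x\in\mathcal X),\tag{2.1}$$
$$\mathcal N(\lambda):=\operatorname{Tr}\big[L(L+\lambda I)^{-1}\big]\le C_0\lambda^{-s}\qquad(\lambda>0),\tag{2.2}$$
$$f_\rho=L^{r-1/2}h\quad\text{for some }h\in\mathcal H_K,\tag{2.3}$$
where $0<s\le1$ and $r>1/2$. We also keep the tuning of [2]. The step size $\alpha>0$ is fixed, and
$$\alpha\le\frac1{\kappa^2}\min\left\{\frac1{W'_+(0)},\frac1{C_W}\right\},\qquad t=\big\lceil N^{\frac1{2r+s}}\big\rceil,\qquad \sigma^{2p}\ge N^{\frac{p+r+1}{2r+s}}\vee\frac{N^{\frac{p+r+2}{2r+s}}}{\sqrt n}.\tag{2.4}$$

For $b\in\{0,1\}$ put $\|f\|_b=\|L^{(1-b)/2}f\|_K$. Thus $b=0$ gives the $L^2_{\rho_{\mathcal X}}$ norm and $b=1$ gives the RKHS norm. The minimax rate in this norm is $t^{b/2-r}\cong\sqrt{t^{s+b}/N}$ [11, 12].

The lower bounds hold for every problem that is noisy and whose capacity exponent is really $s$. Precisely, they assume that for some $c>0$ and $a\ge0$,
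$$\operatorname{Var}(y|x)\ge c\quad(x\in\mathcal X),\qquad\lambda_j\ge c\,j^{-1/s}\log^{-a}(j+1)\quad(j\ge1).\tag{2.5}$$
For example, take uniform inputs on $\mathbb R/\mathbb Z$, any $f_\rho$ satisfying (2.3), independent symmetric $\pm1$ noise, and
$$K(x,x')=\sum_{j\ge1}\big(j\log^2(j+1)\big)^{-1/s}\cos2\pi j(x-x').$$
Here (2.2) follows from $\mathcal N(\lambda)\le\lambda^{-s}\sum_j\lambda_j^s$.

The relevant time scale is
$$\tau_\star=\min\left\{\frac m{1-\gamma},\,t\right\}.$$

**Theorem 2.** *Assume (2.5) and fix $\epsilon>0$. Suppose that $m\tau_\star^{1-s}\le t$ and $m\tau_\star^{s+b}\ge t^{s+b+\epsilon}$. If $M=M^\star$, then with probability tending to one as $N\to\infty$,*
$$\|f_{t,0}-f_\rho\|_b\gtrsim_{\log}\sqrt{\frac{\tau_\star^{s+b}}n}.$$

The second condition says only that this lower bound exceeds the minimax rate by a power of $N$. The next theorem shows that $M^\star$ is a worst case.

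**Theorem 3.** *Suppose that $m\tau_\star^{1-s}\le t$. For every doubly stochastic $M$ with $\gamma_M\le\gamma$, w.o.p.,*
$$\max_u\|f_{t,u}-f_\rho\|_b\lesssim_{\log}t^{b/2-r}+\sqrt{\frac{\tau_\star^{s+b}}n}.$$

In both norms, the range $m\tau_\star^{1-s}\le t$ contains the point at which optimality is lost.

**Theorem 4.** *Let $m_b=1\vee\big((1-\gamma)t\big)^{\frac{s+b}{1+s+b}}$.*

*(i) If $m\le m_b$, then for every doubly stochastic $M$ with $\gamma_M\le\gamma$, w.o.p., $\max_u\|f_{t,u}-f_\rho\|_b\lesssim_{\log}t^{b/2-r}$.*

*(ii) Assume (2.5) and fix $\epsilon>0$. If $t^\epsilon m_b\le m\le t^{s^2/6}m_b$ and $M=M^\star$, then with probability tending to one,*
$$\|f_{t,0}-f_\rho\|_b\gtrsim_{\log}\sqrt{m/m_b}\;t^{b/2-r}.$$

We compare this with [2], ignoring the rounding of $t$. That paper uses a number $\bar t\cong(\log N)/(1-\gamma)$ with $t\ge2\bar t$. Its Theorem 2 asserts the optimal $L^2$ rate when $r+s>1$ and
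$$n\ge\bar t\,t^{2r+s/2}\vee\bar t^{3/2}t^r\vee\bar t^5t^{2-s}.\tag{2.6}$$
Its Theorem 5 asserts the optimal RKHS rate when
$$n\ge\bar t\,t^{2r+(s-1)/2}\vee\bar t^2t^{r-1/2}\vee\bar t\,t^{r+1/2}\vee\bar t^6t^{1-s}.\tag{2.7}$$
For fixed $\gamma$ and $r\ge1$, the permitted numbers of agents are as follows, up to logarithms.

| Norm | Stated in [2] | Sharp value |
|---|---|---|
| $L^2_{\rho_{\mathcal X}}$ | $t^{s/2}$ | $t^{s/(1+s)}$ |
| $\mathcal H_K$ | $t^{(1+s)/2}$ | $t^{(1+s)/(2+s)}$ |

Condition (2.6) always implies $m\le(1-\gamma)t^{s/2}\le m_0$. Theorem 4 therefore proves the $L^2$ rate stated in [2] for nonsymmetric weights, under a weaker condition and without $r+s>1$. For $s=1$ and fixed $\gamma$, condition (2.6) is already optimal up to logarithms, and Theorem 2 shows that an error of order $\sqrt{m/n}$ really occurs.

In the RKHS norm, (2.7) permits too many agents for every $s$ when $r\ge1$. For less regular targets even consistency can fail.

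**Theorem 5.** *Assume (2.5) with $s=1$, and let $1/2<r<1$. Fix any $0<\gamma<1$ and let $m\cong t/\log^2N$. The matrices $M^\circ=\gamma I+(1-\gamma)J$ and $M^\star$ have the same characteristic polynomial, and for large $N$ both satisfy the hypotheses of [2, Theorem 5]. With probability tending to one,*
$$\max_u\|f_{t,u}-f_\rho\|_K\lesssim_{\log}t^{1/2-r}\quad\text{for }M^\circ,\qquad\qquad\|f_{t,0}-f_\rho\|_K\gtrsim_{\log}t^{1-r}\quad\text{for }M^\star.$$

Thus the error tends to zero on one network and to infinity on another with the same spectrum. This refutes [2, Theorem 5] as stated, and hence [2, Theorem 4], from which it is derived. The counterexample needs nonsymmetric weights. For symmetric weights our estimates confirm the rate in [2, Theorem 5], as shown at the end of Section 7. We do not optimize logarithmic factors or the rule for $\sigma$.

## 3 Key decomposition and basic lemmas

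Mixing bounds of the following kind appear in [9, 10]. We include a short proof of the form we need.

**Lemma 1.** *Let $M$ be doubly stochastic with $\gamma_M\le\gamma$, and put $\tau_0=15m/(1-\gamma)$. Then $\|M^k-J\|\le2^{-m-k/\tau_0}$ for all $k\ge\tau_0$.*

*Proof.* We have $\|M\|\le1$, $\|M-J\|\le1$ and $(M-J)^k=M^k-J$. Put $l=\lceil2/(1-\gamma)\rceil\le3/(1-\gamma)$ and $Q=(M-J)^l$. The spectral radius of $Q$ is at most $e^{-2}<1/4$.

For $|z|=1/2$, the singular values of $zI-Q$ are at most $3/2$, and their product $|\det(zI-Q)|$ is at least $4^{-m}$. Hence $\|(zI-Q)^{-1}\|\le6^m$. Cauchy's formula gives $\|Q^j\|\le6^m2^{-j-1}$.

Take $j=\lfloor k/l\rfloor$ and $x=k/\tau_0\ge1$. Then
$$\|M^k-J\|\le6^m2^{-k/l}\le6^m2^{-5mx}\le4^{-mx}\le2^{-m-x}.\qquad\square$$

Call $\tau\in[1,t]$ a *mixing scale* of $M$ if
$$\|M^k-J\|\le\frac{2^{-k/\tau}}m\qquad\text{for all }\tau<k\le t.$$
By Lemma 1, $\min\{\tau_0,t\}$ is a mixing scale, and it lies in $[\tau_\star,15\tau_\star]$.

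From here to the end of Section 6, $N$ is large and $M$ is any doubly stochastic matrix with a mixing scale $\tau$ such that
$$m\tau^{1-s}\le15t.\tag{3.1}$$
Define
$$\Theta^2=\frac{t^{s+b}}N+\frac{\tau^{s+b}}n,\qquad\nu^2=\kappa^2\left(\frac tN+\frac\tau n\right).$$
By (3.1),
$$\nu^2\lesssim\frac{t\tau^s}N\lesssim t^{1-2r}.\tag{3.2}$$

We work in $\mathcal H_K^m$ with the norm $\|\mathbf f\|^2=\sum_v\|f_v\|_K^2$. The matrices $M$ and $J$ act on the agent index, and $L$ acts on each coordinate. These three operators commute.

For the $i$-th observation, let $\varepsilon_i=y_i-f_\rho(x_i)$. Let $\zeta_i\in\mathcal H_K^m$ equal $K_{x_i}$ at the agent holding that observation, and zero elsewhere. Put
$$\beta=\alpha W'_+(0),\qquad\widehat L=\frac1n\sum_{i=1}^N\zeta_i\otimes\zeta_i,\qquad\Delta=L-\widehat L,\qquad\eta=\frac1n\sum_{i=1}^N\varepsilon_i\zeta_i.$$
Then $\mathbb E\widehat L=L$, and both $\beta L$ and $\beta\widehat L$ lie between $0$ and $I$. By (2.1),
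$$\mathbb E\big[|\varepsilon_i|^j\,\big|\,x_i\big]\le B_\rho\,j!\,(2M_\rho)^j.\tag{3.3}$$

The error $\mathbf e_k=(f_{k,v}-f_\rho)_v$ satisfies
$$\mathbf e_{k+1}=M\big[(I-\beta\widehat L)\mathbf e_k+\beta\eta+\beta\mathbf E_k\big],$$
where, with $\xi=f_{k,v}(x)-y$, the coordinates of $\mathbf E_k$ are
$$E_{k,v}=\frac1n\sum_{(x,y)\in D_v}\left(1-\frac{W'(\xi^2/\sigma^2)}{W'_+(0)}\right)\xi K_x.$$
Set
$$\mathbf g_k=(I-\beta L)^k\mathbf e_0,\qquad P_k=\beta M^k(I-\beta L)^{k-1},\qquad\widehat P_k=\beta\big[M(I-\beta\widehat L)\big]^{k-1}M.$$
Telescoping the difference of the two powers gives
$$\widehat P_k=P_k+\sum_{j=1}^{k-1}P_j\Delta\widehat P_{k-j}.\tag{3.4}$$

The following split into population, residual and robustness terms is modeled on [2, 5, 6].

**Proposition 1.** *We have $\mathbf e_t=\mathbf g_t+\mathcal T_1+\mathcal T_2^A+\mathcal T_2^B+\mathcal T_3$, where*
$$\mathcal T_1=\sum_{k=1}^tP_k\eta,\quad\mathcal T_2^A=\sum_{k=1}^t(\widehat P_k-P_k)\eta,\quad\mathcal T_2^B=\sum_{k=1}^t\widehat P_k\Delta\mathbf g_{t-k},\quad\mathcal T_3=\sum_{k=1}^t\widehat P_k\mathbf E_{t-k}.$$

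*Proof.* All coordinates of $\mathbf g_k$ agree, so $M\mathbf g_k=\mathbf g_k$. Therefore
$$\mathbf e_{k+1}-\mathbf g_{k+1}=M(I-\beta\widehat L)(\mathbf e_k-\mathbf g_k)+\beta M(\eta+\Delta\mathbf g_k+\mathbf E_k).$$
Iterating from $\mathbf e_0=\mathbf g_0$ gives the claim. $\square$

We use two known concentration inequalities.

**Lemma 2** (Pinelis and Sakhanenko [13]). *Let $Z_i$ be independent centered random elements of a separable Hilbert space. Suppose that $\sum_i\mathbb E\|Z_i\|^j\le\frac12j!V^2U^{j-2}$ for all integers $j\ge2$. Then for $x>0$,*
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge x\Big)\le2\exp\left(-\frac{x^2}{2V^2+2Ux}\right).$$
*In particular, $\|\sum_iZ_i\|\le(U+V)\log^2N$ w.o.p.*

**Lemma 3** (Minsker [14, Section 3]). *Let $Z_i$ be independent centered self-adjoint Hilbert–Schmidt operators with $\|Z_i\|\le U$. Suppose that $S=\sum_i\mathbb EZ_i^2$ satisfies $\|S\|\le V^2$. Then for $x\ge V+U/3$,*
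$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|>x\Big)\le14\left(1+\frac{\operatorname{Tr}S}{V^2}\right)\exp\left(-\frac{x^2/2}{V^2+Ux/3}\right).$$

Define $B_u\mathbf f=L^{(1-b)/2}f_u$, so that $\|B_u\mathbf e_t\|=\|f_{t,u}-f_\rho\|_b$. We regularize the network average at level $1/t$, and the disagreement between agents at level $1/\tau$, by setting
$$\Lambda=L+t^{-1}J+\tau^{-1}(I-J).$$
For a fixed agent $u$, put
$$V_k=\frac{\|B_uP_kL^{1/2}\|_{\rm HS}}{\sqrt n},\qquad U_k=\frac{\sup\|B_uP_k\zeta_i\|}n,$$
where the supremum is over $i$ and all values of $x_i$. We will often use the elementary spectral bound
$$\|L^a(I-\beta L)^k\|\lesssim(k+1)^{-a}\qquad(a\ge0\text{ fixed},\ k\ge0).\tag{3.5}$$

**Lemma 4.** *There is a constant $C_1$ such that, for all $u$, all $i$ and $1\le k\le t$,*
$$\|\Lambda^{-1/2}\zeta_i\|^2\le n\nu^2,\qquad\|B_u\Lambda^{-1/2}\|^2\le n\tau^{-s}\Theta^2,\qquad\|\Lambda^{1/2}P_k\Lambda^{1/2}\|\le\frac{C_1}k.\tag{3.6}$$
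*Moreover, $\sum_{k\le t}V_k\lesssim\Theta$ and $\sum_{k\le t}U_k\lesssim\nu\Theta$.*

*Proof.* Each diagonal block of $\Lambda^{-1}$ equals
$$\frac1m(L+t^{-1}I)^{-1}+\Big(1-\frac1m\Big)(L+\tau^{-1}I)^{-1}.$$
Its norm is at most $t/m+\tau$, which gives the first bound. Multiplying it by $L^{1-b}$ gives
$$\|B_u\Lambda^{-1/2}\|^2\le t^b/m+\tau^b\le n\tau^{-s}\Theta^2.$$

The operator $\Lambda$ commutes with $P_k$, and
$$\Lambda P_k=\beta\big[M^kL+t^{-1}J+\tau^{-1}(M^k-J)\big](I-\beta L)^{k-1}.$$
Since $\|M^k-J\|\le\tau/k$ for $1\le k\le t$, the third bound follows from (3.5).

Finally, let $\pi_k=\max_v[M^k]_{uv}$. Then $\sum_v[M^k]_{uv}^2\le\pi_k\le1$, and $\pi_k\le2/m$ for $\tau<k\le t$. By (2.2) and (3.5),
$$\sum_j\lambda_j^{2-b}(1-\beta\lambda_j)^{2k-2}\le\mathcal N(1/k)\,\big\|L^{1-b}(L+k^{-1}I)(I-\beta L)^{2k-2}\big\|\lesssim k^{s+b-2}.$$
Hence $V_k\lesssim\sqrt{\pi_k/n}\;k^{(s+b)/2-1}$ and $U_k\lesssim\pi_kk^{(b-1)/2}/n$. Splitting the sums at $\tau$ gives $\sum_kV_k\lesssim\Theta$ and
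$$\sum_kU_k\lesssim\frac{\tau^{(1+b)/2}}n+\frac{t^{(1+b)/2}}N\lesssim\nu\Theta.\qquad\square$$

## 4 Estimates on $\mathcal T_1$

This is the leading term, and we bound it from both sides.

**Proposition 2.** *W.o.p., $\max_u\|B_u\mathcal T_1\|\lesssim_{\log}\Theta$.*

*Proof.* Put $X=\sum_{k\le t}B_uP_k$. Then $B_u\mathcal T_1=\sum_iZ_i$, where the $Z_i=\varepsilon_iX\zeta_i/n$ are independent and centered. By Lemma 4,
$$\frac1{n^2}\sum_i\mathbb E\|X\zeta_i\|^2=\frac1n\|XL^{1/2}\|_{\rm HS}^2\lesssim\Theta^2,\qquad\frac1n\|X\zeta_i\|\lesssim\nu\Theta.\tag{4.1}$$
By (3.3), Lemma 2 applies with $V\lesssim\Theta$ and $U\lesssim\nu\Theta$. $\square$

**Proposition 3.** *Under the hypotheses of Theorem 2, with $\tau=\min\{\tau_0,t\}$, we have $\|B_0\mathcal T_1\|\gtrsim_{\log}\Theta$ with probability tending to one.*

*Proof.* The hypotheses imply $\Theta^2\cong\tau_\star^{s+b}/n$ and $t^\epsilon\le m\le\tau$. Use the notation of the previous proof, with $u=0$.

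We first bound the mean. By (2.5),
$$\mathbb E\|B_0\mathcal T_1\|^2\gtrsim\frac{\|XL^{1/2}\|_{\rm HS}^2}n=\frac{\beta^2}n\sum_j\lambda_j^{2-b}\sum_v\Big(\sum_{k=1}^t[M^k]_{0v}(1-\beta\lambda_j)^{k-1}\Big)^2.\tag{4.2}$$
Let $\ell=\lceil\tau_\star/(8\log m)\rceil\le t$. For $k\le\ell$, Theorem 1(ii) gives
$$[M^k]_{00}\ge([M]_{00})^k\ge\frac14\Big(1-(k-1)\frac{4\log m}{\tau_\star}\Big)\ge\frac18.$$

Since $j/2\le\mathcal N(\lambda_j)\le C_0\lambda_j^{-s}$, there is an integer $j_0\cong\ell^s$ such that $\beta\lambda_j\le1/(2\ell)$ for all $j\ge j_0$. For these $j$ and for $k\le\ell$, we have $(1-\beta\lambda_j)^{k-1}\ge1/2$.

All terms in (4.2) are nonnegative. Keep only those with $v=0$, $k\le\ell$ and $j_0\le j\le2j_0$. By (2.5),
$$\mathbb E\|B_0\mathcal T_1\|^2\gtrsim\frac{\ell^2}n\sum_{j=j_0}^{2j_0}\lambda_j^{2-b}\gtrsim_{\log}\frac{\ell^{s+b}}n\gtrsim_{\log}\Theta^2.\tag{4.3}$$

We next bound the variance. Let $\Sigma=\sum_i\mathbb E[Z_i\otimes Z_i]$. By (3.3), $\Sigma\preceq Cn^{-1}XLX^*$, so $\operatorname{Tr}\Sigma\lesssim\Theta^2$. Also, (3.6) and $\|\Lambda^{-1/2}L^{1/2}\|\le1$ give
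$$\|\Sigma\|\lesssim\frac1n\|B_0\Lambda^{-1/2}\|^2\Big(\sum_{k\le t}\frac{C_1}k\Big)^2\lesssim_{\log}\tau^{-s}\Theta^2.$$
In the expansion $\|\sum_iZ_i\|^2=\sum_i\|Z_i\|^2+2\sum_{i<j}\langle Z_i,Z_j\rangle$, distinct terms are uncorrelated. Using (3.3) and (4.1), we obtain
$$\operatorname{Var}\big(\|B_0\mathcal T_1\|^2\big)\le\sum_i\mathbb E\|Z_i\|^4+2\|\Sigma\|\operatorname{Tr}\Sigma\lesssim_{\log}(\nu^2+\tau^{-s})\Theta^4.$$
The factor $\nu^2+\tau^{-s}$ decays at least as fast as a power of $N$. Chebyshev's inequality and (4.3) finish the proof. $\square$

## 5 Estimates on $\mathcal T_2$

We show that both residual terms are smaller than $\Theta$ by a power of $N$, so that they cannot cancel $\mathcal T_1$. The main step is to transfer the last bound in (3.6) from $P_k$ to $\widehat P_k$.

**Proposition 4.** *W.o.p.,*
$$\|\Lambda^{-1/2}\Delta\Lambda^{-1/2}\|\le\nu\log N,\qquad\|\Lambda^{1/2}\widehat P_k\Lambda^{1/2}\|\le\frac{2C_1}k\quad(1\le k\le t).$$

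*Proof.* Put $w_i=n^{-1/2}\Lambda^{-1/2}\zeta_i$ and $Z_i=w_i\otimes w_i-\mathbb E[w_i\otimes w_i]$. By (3.6), $\|w_i\|\le\nu$. Hence $\|Z_i\|\le\nu^2$, and $S=\sum_i\mathbb EZ_i^2$ satisfies
$$S\preceq\nu^2\Lambda^{-1/2}L\Lambda^{-1/2}\preceq\nu^2I,\qquad\operatorname{Tr}S\le N\nu^4.$$
Lemma 3 with $x=\nu\log N$ gives the first bound.

On this event we prove the second bound by induction on $k$. By (3.4) and (3.6),
$$\|\Lambda^{1/2}\widehat P_k\Lambda^{1/2}\|\le\frac{C_1}k+\sum_{j=1}^{k-1}\frac{2C_1^2\nu\log N}{j(k-j)}\le\frac{C_1}k\Big(1+4C_1\nu(1+\log t)\log N\Big).$$
By (3.2), the right side is at most $2C_1/k$ for large $N$. $\square$

### 5.1 Estimates on $\mathcal T_2^A$

**Proposition 5.** *W.o.p., $\max_u\|B_u\mathcal T_2^A\|\lesssim_{\log}\nu\Theta$.*

*Proof.* By (3.4), $B_u\mathcal T_2^A=Y\eta$, where
$$Y=\sum_{j=1}^{t-1}B_uP_j\Delta\sum_{l=1}^{t-j}\widehat P_l.$$
This operator depends only on the inputs.

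The operator $-B_uP_j\Delta\Lambda^{-1/2}$ is the centered sum of the independent rank-one operators $n^{-1}(B_uP_j\zeta_i)\otimes(\Lambda^{-1/2}\zeta_i)$. By (3.6), their Hilbert–Schmidt norms are at most $\sqrt n\,\nu U_j$, and their second moments sum to at most $n\nu^2V_j^2$. Lemma 2 gives, w.o.p.,
$$\|B_uP_j\Delta\Lambda^{-1/2}\|_{\rm HS}\lesssim_{\log}\sqrt n\,\nu(U_j+V_j).$$

On the event of Proposition 4 we have $\|\Lambda^{-1/2}\widehat L^{1/2}\|^2\le1+\nu\log N\le2$. Therefore, by Lemma 4,
$$\|Y\widehat L^{1/2}\|_{\rm HS}\le\sqrt2\sum_j\|B_uP_j\Delta\Lambda^{-1/2}\|_{\rm HS}\sum_{l\le t}\frac{2C_1}l\lesssim_{\log}\sqrt n\,\nu\Theta.$$

Now condition on inputs for which this bound holds. Then $Y\eta=\sum_i\varepsilon_iY\zeta_i/n$ is a sum of independent centered vectors, and
$$\sum_i\|Y\zeta_i/n\|^2=\frac1n\|Y\widehat L^{1/2}\|_{\rm HS}^2\lesssim_{\log}\nu^2\Theta^2.$$
This sum also bounds each of its terms. By (3.3), Lemma 2 applies conditionally with $U,V\lesssim_{\log}\nu\Theta$. $\square$

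### 5.2 Estimates on $\mathcal T_2^B$

**Proposition 6.** *Let $r'=\min\{r,1\}$. W.o.p., $\max_u\|B_u\mathcal T_2^B\|\lesssim_{\log}t^{1/2-r'}\Theta$.*

*Proof.* Since $J\mathbf g_j=\mathbf g_j$, (2.3) and (3.5) give, for $0\le j<t$,
$$\|\Lambda^{1/2}\mathbf g_j\|=\sqrt m\,\big\|(L+t^{-1}I)^{1/2}(I-\beta L)^jf_\rho\big\|_K\lesssim\sqrt m\,(j+1)^{-r}.$$
By Proposition 4,
$$\|\Lambda^{1/2}\mathcal T_2^B\|\lesssim_{\log}\nu\sqrt m\sum_{k=1}^t\frac{(t-k+1)^{-r}}k\lesssim_{\log}\nu\sqrt m\,t^{-r'},$$
where the last step splits the sum at $t/2$. By (3.2), $m\nu^2\lesssim t\tau^s/n$. Combining this with (3.6),
$$\|B_u\mathcal T_2^B\|^2\lesssim_{\log}n\tau^{-s}\Theta^2\cdot\frac{t\tau^s}n\cdot t^{-2r'}=t^{1-2r'}\Theta^2.\qquad\square$$

## 6 Estimates on $\mathcal T_3$

**Proposition 7.** *W.o.p., $\max_u\|B_u\mathcal T_3\|\lesssim_{\log}t^{b/2-r}$.*

*Proof.* We begin with the a priori bound of [2, Section 6], whose proof we recall. Fix $k$ and $v$. For an observation in $D_v$, write $\xi_i=f_{k,v}(x_i)-y_i$ and $\omega_i=W'(\xi_i^2/\sigma^2)$. Since $\alpha\kappa^2\omega_i\le1$, expanding the square in (1.2) gives
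$$\|\phi_{k,v}\|_K^2-\|f_{k,v}\|_K^2\le\frac\alpha n\sum_i\omega_i\big(\xi_i^2-2\xi_if_{k,v}(x_i)\big)=\frac\alpha n\sum_i\omega_i\big(y_i^2-f_{k,v}(x_i)^2\big).$$

By (2.1), w.o.p. all $|y_i|$ are at most $\log^2N$. Averaging does not increase the norm $\|\mathbf f\|_{\max}:=\max_v\|f_v\|_K$. Thus $\|f_{k,v}\|_K\lesssim_{\log}\sqrt t$ for all $k\le t$, and (1.1) yields
$$\max_{k\le t}\|\mathbf E_k\|_{\max}\lesssim_{\log}t^{p+1/2}\sigma^{-2p}.$$

Both $M$ and $I-\beta\widehat L$ are contractions for $\|\cdot\|_{\max}$, so $\|\widehat P_k\mathbf f\|_{\max}\le\beta\|\mathbf f\|_{\max}$. For $b=1$, this and (2.4) give
$$\|B_u\mathcal T_3\|\lesssim_{\log}t^{p+3/2}\sigma^{-2p}\lesssim t^{1/2-r}.$$

For $b=0$, (3.5) gives $\|B_uP_j\mathbf f\|\lesssim j^{-1/2}\|\mathbf f\|_{\max}$. The operator $\Delta$ is block diagonal, and by Lemma 2 each block has norm $\lesssim_{\log}n^{-1/2}$ w.o.p. Hence (3.4) gives
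$$\|B_u\widehat P_k\mathbf f\|\lesssim_{\log}\big(k^{-1/2}+\sqrt{k/n}\big)\|\mathbf f\|_{\max}.$$
Summing over $k$ and using (2.4),
$$\|B_u\mathcal T_3\|\lesssim_{\log}t^{p+1}\Big(1+\frac t{\sqrt n}\Big)\sigma^{-2p}\lesssim t^{-r}.\qquad\square$$

## 7 Proofs of main theorems

**Proof of Theorem 1.** Put $d=m-1$ and $\theta=m^{-1/d}$. If $\gamma_M=0$, then $M$ acts nilpotently on the $d$-dimensional space of vectors with sum zero. Hence $M^d=J$, and $([M]_{uu})^d\le[M^d]_{uu}=1/m$. To prove (i), it remains to attain the value $\theta$.

*Construction.* Let $q_0=0$, and define
$$I_j=\int_\theta^1x^jdx=\frac{1-\theta^{j+1}}{j+1}\quad(j\ge0),\qquad q_j=\frac{I_j}{I_{j-1}}\quad(j\ge1),\qquad a_j=j(1-q_j)\quad(j\ge0).$$
We specify a matrix $A$ through its partial row sums $C_{ij}=\sum_{l=0}^j[A]_{il}$. Set $C_{id}=1$, and for $0\le j<d$ set
$$C_{0j}=\theta,\qquad C_{1j}=1-\theta+a_j,\qquad C_{ij}=\begin{cases}q_j,&j\ge i-1,\\0,&j<i-1,\end{cases}\quad(2\le i\le d).\tag{7.1}$$
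If $\theta$ were replaced by $0$, the rows with $i\ge2$ would be those of the transpose of Jerison's matrix [9, Example 2.4].

*The matrix is doubly stochastic.* For $j\ge1$ we have $0<q_j<1$. The Cauchy–Schwarz inequality $I_j^2\le I_{j-1}I_{j+1}$ shows that $q_j$ is nondecreasing. Direct calculation gives
$$q_j-a_j=\frac{(1-\theta)\theta^j}{I_{j-1}}=\frac{(1-\theta)j}{\theta^{-j}-1}\qquad(j\ge1).\tag{7.2}$$
The last expression decreases in $j$, by convexity of $x\mapsto\theta^{-x}$. Together with $a_1\ge0=a_0$, this shows that $a_j$ is nondecreasing.

Since $\theta^d=1/m$, we have $q_d=1-\theta/m$, and so $a_{d-1}\le a_d=d\theta/m<\theta$. Thus the partial sums in every row are nonnegative and nondecreasing, and they end at $1$. Moreover, for $j<d$,
$$\sum_iC_{ij}=1+a_j+jq_j=j+1.$$
Hence every column of $A$ also sums to one.

*The nontrivial eigenvalues vanish.* Let $w$ be a complex row vector with sum zero, and suppose that $wA=zw$ with $z\ne0$. Column $0$ gives
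$$(z-\theta)w_0=(1-\theta)w_1.\tag{7.3}$$
Put $G_j=w_1+\dots+w_j$. For $1\le j<d$, summing columns $1,\dots,j$ gives
$$zG_j=a_jw_1+q_j(G_{j+1}-w_1).$$
Multiplying by $I_{j-1}$ and using (7.2), we obtain
$$I_jG_{j+1}=zI_{j-1}G_j+(1-\theta)\theta^jw_1.\tag{7.4}$$
Starting from $I_0G_1=(1-\theta)w_1$ and then using (7.3),
$$I_{d-1}G_d=(1-\theta)w_1\sum_{j=0}^{d-1}z^{d-1-j}\theta^j=(z^d-\theta^d)w_0.$$

Now $G_d=-w_0$, and the choice of $\theta$ gives $I_{d-1}=(1-\theta^d)/d=\theta^d$. Therefore $z^dw_0=0$, so $w_0=0$. Then (7.3) and (7.4) force $w=0$. Hence $\gamma_A=0$, while $[A]_{00}=\theta$. This proves (i).

For (ii), take
$$M^\star=\gamma I+(1-\gamma)\Big[\Big(1-\frac1m\Big)A+\frac1mJ\Big].$$
This matrix is positive and doubly stochastic. On vectors with sum zero it is $\gamma I$ plus a nilpotent map, so its spectrum is as claimed. Since $\theta\ge1/2$, we have $[M^\star]_{00}\ge1/4$. Also,
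$$1-[M^\star]_{00}\le(1-\gamma)\Big(1-\theta+\frac1m\Big)\le(1-\gamma)\Big(\frac{\log m}{m-1}+\frac1m\Big)\le4(1-\gamma)\frac{\log m}m.$$

For (iii), take $k=\lceil\tau_0\rceil\le16m/(1-\gamma)$. By Lemma 1,
$$([M]_{uu})^k\le\frac1m+2^{-m-1}\le m^{-1/2}.$$
Thus $[M]_{uu}\le e^{-x}$ with $x=(1-\gamma)(\log m)/(32m)\le1$, and $1-e^{-x}\ge x/2$. $\square$

**Proof of Theorem 2.** Take $\tau=\min\{\tau_0,t\}$, so that (3.1) holds. By (2.3) and (3.5), $\|B_u\mathbf g_t\|\lesssim t^{b/2-r}$. Propositions 1, 5, 6 and 7, together with (3.2), give w.o.p.
$$\max_u\|B_u(\mathbf e_t-\mathcal T_1)\|\lesssim_{\log}t^{b/2-r}+t^{1/2-r'}\Theta.\tag{7.5}$$
The hypotheses imply $t^{b/2-r}\lesssim t^{-\epsilon/2}\Theta$, and $r'>1/2$. The right side of (7.5) is therefore smaller than $\Theta$ by a power of $N$. Proposition 3 and the triangle inequality prove the theorem. $\square$

**Proof of Theorem 3.** The derivation of (7.5) is valid for every $M$ with a mixing scale satisfying (3.1). Adding Proposition 2 gives, w.o.p.,
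$$\max_u\|f_{t,u}-f_\rho\|_b\lesssim_{\log}t^{b/2-r}+\sqrt{\frac{\tau^{s+b}}n}.\tag{7.6}$$
Take $\tau=\min\{\tau_0,t\}\le15\tau_\star$. $\square$

**Proof of Theorem 4.** For real $y\ge1$, write $\tau_\star(y)=\min\{y/(1-\gamma),t\}$. We claim that
$$m_b\,\tau_\star(m_b)^{s+b}=t^{s+b},\qquad m_b\,\tau_\star(m_b)^{1-s}\le t^{1-s^2/3}.\tag{7.7}$$
Put $x=(1-\gamma)t$. If $x\le1$, then $m_b=1$ and $\tau_\star(m_b)=t$, so both statements hold. If $x>1$, then $\tau_\star(m_b)=tm_b/x$, which gives the equality. Since $m_b\le x^{(1+s)/(2+s)}$ and $x\le t$,
$$m_b\,\tau_\star(m_b)^{1-s}=t^{1-s}m_b^{2-s}x^{s-1}\le t^{1-s}x^{s-\frac{s^2}{2+s}}\le t^{1-s^2/3}.$$

If $m\le m_b$, then (7.7) gives $m\tau_\star^{1-s}\le t$ and $\tau_\star^{s+b}/n\le t^{s+b}/N$. Theorem 3 proves (i).

For (ii), let $\vartheta=m/m_b\in[t^\epsilon,t^{s^2/6}]$. We have $\tau_\star(m_b)\le\tau_\star\le\vartheta\,\tau_\star(m_b)$, so
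$$m\tau_\star^{1-s}\le\vartheta^2t^{1-s^2/3}\le t,\qquad m\tau_\star^{s+b}\ge\vartheta\,t^{s+b}.$$
Theorem 2 applies, and its lower bound is at least $\sqrt{\vartheta\,t^{s+b}/N}$. $\square$

**Proof of Theorem 5.** Both matrices are positive and doubly stochastic, with spectrum $1,\gamma,\dots,\gamma$. Here $\bar t\cong\log N$ and $n\cong t^{2r}\log^2N$. Hence $t\ge2\bar t$ and (2.7) hold for large $N$. The remaining hypotheses of [2, Theorem 5] are (1.1) and (2.1)–(2.4).

For $M^\star$ we have $\tau_\star\cong m\le t$, and $m\tau_\star^2\ge t^{5/2}$ for large $N$. Theorem 2 with $b=1$ gives
$$\|f_{t,0}-f_\rho\|_K\gtrsim_{\log}\frac m{\sqrt n}\gtrsim_{\log}t^{1-r}.$$

For $M^\circ$ we have $\|(M^\circ)^k-J\|=\gamma^k$, so $\tau=\log(2m)/(1-\gamma)$ is a mixing scale. It satisfies (3.1), and (7.6) gives the upper bound. $\square$

The last argument applies to every symmetric $M$ with $\gamma_M=\gamma$, and to every $s$. The mixing scale $\tau=\log(2m)/(1-\gamma)$ is at most the number $\bar t$ of [2], so (2.7) gives $m\tau\le t^{(1+s)/2}$. This implies both (3.1) and $m\tau^{1+s}\le t^{1+s}$. By (7.6), the RKHS rate stated in [2, Theorem 5] holds w.o.p. for symmetric weights.

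## 8 A numerical example

For $m=4$, the matrix (7.1) is, to three decimals,
$$A=\begin{pmatrix}0.630&0&0&0.370\\0.370&0.185&0.157&0.288\\0&0.815&0.014&0.171\\0&0&0.829&0.171\end{pmatrix}.$$
The exact matrix satisfies $A^3=J$. For $m=1000$, agent $0$ keeps weight approximately $0.993$ on its own estimate. The only symmetric doubly stochastic matrix with the same spectrum is $J$, in which that weight is $0.001$.
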